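\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remk}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{lemm}[defn]{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}[1]{\mathcal{T}_{#1}^{(n)}}
\newcommand{\rv}[1]{\mathbf{#1}}
\newcommand{\MI}{I(\rv{y};\rv{z}|\rv{x})}

\begin{document}
\title{A Short Proof of the Conditional Typicality Lemma\\
for Abstract Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Jeon's conditional typicality lemma, in which the
alphabets are arbitrary measurable spaces and typicality is defined by finitely
many integrable test functions. The original proof treats bounded test functions
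by Hoeffding's inequality and reaches the general case by truncation. Here both
steps are replaced by one elementary estimate of a Laplace transform. The
conclusion is also stronger: for one fixed criterion on the input, the
probability of joint typicality tends to one, with no moment assumption beyond
integrability. The conditional divergence lemma is then derived without assuming
that the output $\sigma$-algebra is countably generated. The joint typicality,
packing and covering lemmas for standard Borel alphabets follow from it.
\end{abstract}

\begin{IEEEkeywords}
Abstract alphabets, conditional typicality, Laplace transform, packing and covering.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} achievability proofs in network information theory rest on
one property of typical sequences: when a typical sequence is sent through a
memoryless channel, the input and the output are jointly typical with high
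probability. This is the conditional typicality lemma~\cite[p.27]{ElGamalKim}.
Its strength is that it holds for every typical input. On a finite alphabet it
is proved by applying the law of large numbers to the positions carrying each
input letter. On an abstract alphabet the input letters may all be different, so
this argument is unavailable. Moreover, the functions to be averaged, such as
costs and information densities, are often unbounded.

Several authors have gone beyond finite alphabets. Using the unified typicality
of Ho and Yeung~\cite{HoYeung}, Ho~\cite[Theorem 1]{Ho} proved a version for
countable alphabets, assuming finite entropy and a uniform second moment bound
on the log-likelihood of the channel. Mitran~\cite[Theorem 18]{Mitran} proved a
version for Polish alphabets and weak-* continuous channels, with typicality
measured in the weak-* topology. Raginsky~\cite{Raginsky} defined typicality on
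standard Borel spaces through Glivenko--Cantelli classes of bounded functions.
The work closest to ours is that of Jeon~\cite{Jeon}, who allowed any finite
list of integrable test functions. The central result of that theory is a
conditional typicality lemma for arbitrary alphabets and
channels~\cite[Theorem III.8]{Jeon}. Its proof has two stages. A bounded version
of the lemma is first obtained from Hoeffding's inequality~\cite{Hoeffding}. A
general test function is then split into a bounded part and a remainder, which
are estimated by different methods. We know of no other published proof in this
generality.

In this paper the lemma is proved in one stage. We may take the test functions
to be nonnegative, and then their Laplace transforms are finite however heavy
their tails are. We measure the deviation of a sample average from its mean by
the function $\psi(t)=e^{-t}-1+t$. The linear term has expectation zero and the
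exponential term factors over the samples. Since $\psi$ is positive on both
sides of the origin, a single use of Markov's inequality bounds both tails. No
truncation, bounded case or law of large numbers is needed. The criterion on the
input does not depend on the target error probability, which is asserted
in~\cite[Remark III.9]{Jeon} only under additional moment conditions.

The ingredients are classical. Laplace transforms give a well-known proof of the
weak law for nonnegative i.i.d.\ variables~\cite[Chapter XIII]{Feller}, and
lower tail bounds for sums of nonnegative variables~\cite{Maurer}. The estimate
in Lemma~\ref{lemm:laplace} is the usual first step toward Bennett's
inequality~\cite[Section 2.7]{BLM}. The function $h$ in the main proof is built
as in de la Vall\'ee Poussin's criterion for uniform integrability. The
definitions, the use of conditional means as test functions, and the handling of
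the excluded null set come from~\cite{Jeon}. What is offered here is the way
these are combined.

Section II recalls the definitions. Section III proves the conditional
typicality lemma and the conditional divergence lemma. Section IV deduces the
joint typicality, packing and covering lemmas, and Section V compares the proofs
with earlier ones. No result of~\cite{Jeon} is assumed.

\section{Definition of Typical Sets}
Let $X$ and $Y$ be measurable spaces. All sets and functions are understood to
be measurable, functions may take infinite values, and $\log$ has base $2$.
Random variables are written in boldface. We write $\Delta(X)$ for the set of
probability measures on $X$, and $\mathcal{K}(X;Y)$ for the set of probability
kernels from $X$ to $Y$.

A measure kernel $\lambda$ from $X$ to $Y$ is \emph{$\sigma$-finite} if
$X\times Y$ is a disjoint union of countably many rectangles $A\times B$, each
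satisfying $\lambda(B|x)<\infty$ for $x\in A$. Probability kernels are examples.
We use Tonelli's theorem for such kernels~\cite[Chapter 4]{Pollard}: given
$\mu\in\Delta(X)$, there is a $\sigma$-finite measure $\mu\lambda$ on $X\times Y$
such that
\begin{equation}\label{eq:tonelli}
  \int u\,d\mu\lambda=\int\left[\int u(x,y)\,d\lambda(y|x)\right]d\mu(x)
\end{equation}
for every $u\geq0$, the inner integral being measurable in $x$. The product of
the measures $\lambda(\cdot|x_{1}),\dots,\lambda(\cdot|x_{n})$ is written
$\lambda^{n}(\cdot|x^{n})$.

\begin{defn}[Typicality criteria and typical sets~\cite{Jeon}]\ \\
For $\mu\in\Delta(X)$, a \emph{$\mu$-typicality criterion} is a triple
$\U=(\mathscr{F};\epsilon;N)$, where $\mathscr{F}$ is a finite set of
$\mu$-integrable \emph{test functions}, $\epsilon>0$ is the \emph{tolerance},
and $\mu(N)=0$. Its \emph{typical set} of length $n$ is
\[
  \T{\U}(\mu):=\left\{x^{n}\in(X\setminus N)^{n}:
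  \left|\frac{1}{n}\sum_{i=1}^{n}f(x_{i})-\int f\,d\mu\right|\leq\epsilon
  \text{ for all }f\in\mathscr{F}\right\}.
\]
A sequence on which some test function takes an infinite value is not typical.
For $\nu\in\Delta(X\times Y)$ and a $\nu$-typicality criterion $\V$, the
\emph{conditional typical set} given $x^{n}$ is
\[
  \T{\V}(\nu|x^{n}):=\left\{y^{n}\in Y^{n}:(x^{n},y^{n})\in\T{\V}(\nu)\right\}.
\]
\end{defn}

We write $(\mathscr{F}';\epsilon';N')\leq(\mathscr{F};\epsilon;N)$ when
$\mathscr{F}'\supseteq\mathscr{F}$, $\epsilon'\leq\epsilon$ and $N'\supseteq N$.
A smaller criterion has smaller typical sets. Any two criteria $\U,\U'$ have a
common lower bound $\U\wedge\U'$, formed by pooling their test functions and
null sets and taking the smaller tolerance.

\section{Basic Properties}
The alphabets in this section are arbitrary measurable spaces. Put
\[
  \psi(t):=e^{-t}-1+t\quad(t\in\mathbb{R}),\qquad\psi(\infty):=\infty.
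\]
This function is strictly convex on $\mathbb{R}$, with $\psi(0)=\psi'(0)=0$.
Hence it is positive away from $0$, and $\psi(t)/t$ decreases to $0$ as
$t\downarrow0$. Also $\psi(t)\leq t$ for $t\geq0$. Consequently, for
$0\leq t<\infty$,
\begin{equation}\label{eq:psi}
  t\geq n\psi(t/n)\downarrow0\qquad\text{as }n\to\infty.
\end{equation}

\begin{lemm}\label{lemm:laplace}\ \\
If $\rv{s}$ is the sum of independent, nonnegative, integrable random variables
$\rv{w}_{1},\dots,\rv{w}_{n}$, then
\[
  1+\E\,\psi(\rv{s}-\E\rv{s})\leq\exp\left(\sum_{i=1}^{n}\E\,\psi(\rv{w}_{i})\right).
\]
\end{lemm}

\begin{IEEEproof}
By independence and the inequality $u\leq e^{u-1}$,
\[
  1+\E\,\psi(\rv{s}-\E\rv{s})=\E\,e^{\E\rv{s}-\rv{s}}
  =\prod_{i=1}^{n}e^{\E\rv{w}_{i}}\,\E\,e^{-\rv{w}_{i}}
  \leq\prod_{i=1}^{n}\exp\left(\E\rv{w}_{i}+\E\,e^{-\rv{w}_{i}}-1\right),
\]
and the $i$th exponent is $\E\,\psi(\rv{w}_{i})$.
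\end{IEEEproof}

The main theorem follows. A supremum of probabilities over the empty set is read
as $0$.

\begin{thrm}[Conditional typicality lemma]\label{thrm:ctl}\ \\
Let $\mu\in\Delta(X)$ and $\kappa\in\mathcal{K}(X;Y)$ be given. To every
$\mu\kappa$-typicality criterion $\V$ there corresponds a $\mu$-typicality
criterion $\U$ with
\[
  \lim_{n\to\infty}\ \sup_{x^{n}\in\T{\U}(\mu)}
  \kappa^{n}\left(Y^{n}\setminus\T{\V}(\mu\kappa|x^{n})\Big|x^{n}\right)=0.
\]
\end{thrm}

\begin{IEEEproof}
Replacing each test function by its positive and negative parts and halving the
tolerance can only shrink the typical set. So we may assume that
$\V=(\mathscr{G};2\epsilon;K)$ with every $g\in\mathscr{G}$ nonnegative.

By \eqref{eq:psi} and dominated convergence, the functions
$r_{n}:=\sum_{g\in\mathscr{G}}n\psi(g/n)$ decrease with $n$, and
$\int r_{n}\,d\mu\kappa\to0$. Choose $n_{1}<n_{2}<\cdots$ with
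$\int r_{n_{j}}\,d\mu\kappa\leq2^{-j}$, and put $h:=\sum_{j\geq1}r_{n_{j}}$. Then
\begin{equation}\label{eq:h}
  \int h\,d\mu\kappa\leq1,\qquad
  h\geq r_{n_{1}}+\cdots+r_{n_{j}}\geq j\,r_{n}\quad\text{for }n\geq n_{j}.
\end{equation}
For $u\geq0$ write $\bar{u}(x):=\int u(x,y)\,d\kappa(y|x)$, so that
$\int\bar{u}\,d\mu=\int u\,d\mu\kappa$. In particular, the set
$N:=\{x:\overline{1_{K}}(x)>0\}$ is $\mu$-null. The required criterion is
\[
  \U:=\left(\{\bar{g}:g\in\mathscr{G}\}\cup\{\bar{h}\};\ \epsilon;\ N\right).
\]

To see this, let $n\geq n_{j}$ and $x^{n}\in\T{\U}(\mu)$, and let $\rv{y}^{n}$
have distribution $\kappa^{n}(\cdot|x^{n})$. Since no $x_{i}$ lies in $N$, almost
surely no $(x_{i},\rv{y}_{i})$ lies in $K$. Fix $g\in\mathscr{G}$, and put
$\rv{w}_{i}:=g(x_{i},\rv{y}_{i})/n$ and $\rv{s}:=\sum_{i}\rv{w}_{i}$. Then
$\E\rv{s}=\frac{1}{n}\sum_{i}\bar{g}(x_{i})$, and the typicality of $x^{n}$
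together with \eqref{eq:h} gives
\[
  \left|\E\rv{s}-\int g\,d\mu\kappa\right|\leq\epsilon,\qquad
  \sum_{i=1}^{n}\E\,\psi(\rv{w}_{i})\leq\frac{1}{jn}\sum_{i=1}^{n}\bar{h}(x_{i})
  \leq\frac{1+\epsilon}{j}.
\]
In particular the $\rv{w}_{i}$ are integrable. By Markov's inequality and
Lemma~\ref{lemm:laplace},
\[
  \Pr\left(\left|\rv{s}-\int g\,d\mu\kappa\right|>2\epsilon\right)
  \leq\Pr\left(|\rv{s}-\E\rv{s}|>\epsilon\right)
  \leq\frac{e^{(1+\epsilon)/j}-1}{\min\{\psi(\epsilon),\psi(-\epsilon)\}}.
\]
This bound holds for all $n\geq n_{j}$ and all typical $x^{n}$, and it tends to
$0$ as $j\to\infty$. Summing over the finitely many $g\in\mathscr{G}$ finishes
the proof.
\end{IEEEproof}

\begin{remk}\
\begin{enumerate}
\item Theorem III.8 of~\cite{Jeon} states that for each $\V$ and each
$\delta\in(0,1)$, some $\U$ satisfies
\[
  \liminf_{n\to\infty}\ \inf_{x^{n}\in\T{\U}(\mu)}
  \kappa^{n}\left(\T{\V}(\mu\kappa|x^{n})\Big|x^{n}\right)\geq1-\delta.
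\]
Theorem~\ref{thrm:ctl} has the same hypotheses and provides one $\U$ for all
$\delta$.
\item When $X$ is a single point, the only input sequence is typical, and the
theorem reduces to the asymptotic equipartition
property~\cite[Theorem III.1]{Jeon}.
\end{enumerate}
\end{remk}

We turn to the size of a conditional typical set. For a probability measure $P$
and a $\sigma$-finite measure $Q$, let $D(P\|Q):=\int\log\frac{dP}{dQ}\,dP$ if
$P\ll Q$ and this integral exists in $[-\infty,\infty]$. Let $D(P\|Q):=\infty$
if $P\not\ll Q$. The next proof is the usual change of measure, as
in~\cite{Jeon}. It is shortened by choosing a convenient version of $\kappa$
before Theorem~\ref{thrm:ctl} is applied.

\begin{thrm}[Conditional divergence lemma]\label{thrm:cdl}\ \\
Let $\mu\in\Delta(X)$, let $\kappa\in\mathcal{K}(X;Y)$, and let $\lambda$ be a
$\sigma$-finite kernel from $X$ to $Y$ for which $D:=D(\mu\kappa\|\mu\lambda)$
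exists. For a $\mu\kappa$-typicality criterion $\V$, put
\[
  L_{\V}(x^{n}):=\lambda^{n}\left(\T{\V}(\mu\kappa|x^{n})\Big|x^{n}\right).
\]
\begin{enumerate}
\item For each real $a<D$ there is a criterion $\V_{0}$ such that
$L_{\V}(x^{n})\leq2^{-na}$ for all $\V\leq\V_{0}$, all $n$, and all
$x^{n}\in X^{n}$. If $\mu\kappa\not\ll\mu\lambda$, the bound $2^{-na}$ can be
replaced by $0$.
\item For each real $b>D$ and each $\V$ there is a $\mu$-typicality criterion
$\U$ such that, for all sufficiently large $n$, every $x^{n}\in\T{\U}(\mu)$
satisfies $L_{\V}(x^{n})\geq2^{-nb}$.
\end{enumerate}
\end{thrm}

All four cases of~\cite[Theorem III.10]{Jeon} are included: take $a=D-\epsilon$
and $b=D+\epsilon$ if $D$ is finite, $a=M$ if $D=\infty$, and $b=-M$ if
$D=-\infty$.

\begin{IEEEproof}
In part 1 it suffices to treat $\V=\V_{0}$. Suppose first that
$\mu\lambda(C)=0<\mu\kappa(C)$ for some set $C$, so that part 2 is vacuous. By
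\eqref{eq:tonelli}, the section $C_{x}$ is $\lambda(\cdot|x)$-null for all $x$
outside a $\mu$-null set $N$. Take $\V_{0}:=(\{1_{C}\};\mu\kappa(C)/2;N\times Y)$.
A typical pair has every $x_{i}\notin N$ and some $y_{i}\in C_{x_{i}}$. Hence
$L_{\V_{0}}=0$.

Now suppose that $\mu\kappa\ll\mu\lambda$, with density
$\rho:X\times Y\to[0,\infty)$. The function
$x\mapsto\int\rho(x,y)\,d\lambda(y|x)$ has $\mu$-integral
$\mu\kappa(A\times Y)=\mu(A)$ over every set $A$, so it equals $1$ outside a
$\mu$-null set $N$. For $x\notin N$, redefine
\[
  \kappa(B|x):=\int_{B}\rho(x,y)\,d\lambda(y|x).
\]
The result is again a probability kernel, and $\mu\kappa$ is unchanged by
\eqref{eq:tonelli}. The statement involves $\kappa$ only through $\mu\kappa$, so
we may work with this version. For $x^{n}\in(X\setminus N)^{n}$, the measure
$\kappa^{n}(\cdot|x^{n})$ now has density $\prod_{i}\rho(x_{i},y_{i})$ with
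respect to $\lambda^{n}(\cdot|x^{n})$.

\begin{enumerate}
\item For large $k$, the function $\ell:=\min\{\log\rho,k\}$ is
$\mu\kappa$-integrable and $\eta:=\int\ell\,d\mu\kappa-a>0$, by monotone
convergence. Take $\V_{0}:=(\{\ell\};\eta;N\times Y)$. If some $x_{i}\in N$, the
conditional typical set is empty. Otherwise the density is at least $2^{na}$ on
that set, whence $1\geq2^{na}L_{\V_{0}}(x^{n})$.

\item Likewise, for large $k$, the function $\ell:=\max\{\log\rho,-k\}$ is
$\mu\kappa$-integrable and $\eta:=\frac{1}{2}(b-\int\ell\,d\mu\kappa)>0$. Apply
Theorem~\ref{thrm:ctl} to $\V':=\V\wedge(\{\ell\};\eta;N\times Y)$ to obtain
$\U$. For large $n$ and all $x^{n}\in\T{\U}(\mu)$, the set
$\T{\V'}(\mu\kappa|x^{n})$ has $\kappa^{n}(\cdot|x^{n})$-measure at least $1/2$.
In particular it is nonempty, so no $x_{i}$ lies in $N$. The density is at most
$2^{n(b-\eta)}$ on this set. Therefore
\[
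  L_{\V}(x^{n})\geq L_{\V'}(x^{n})\geq\tfrac{1}{2}\,2^{-n(b-\eta)},
\]
which is at least $2^{-nb}$ once $n\geq1/\eta$.
\end{enumerate}
\end{IEEEproof}

\section{Packing and Covering Lemmas}
The deductions in this section are the standard ones~\cite{ElGamalKim,Jeon}. They
are included to complete the passage from Lemma~\ref{lemm:laplace} to the tools
used in coding theorems.

Let $X,Y,Z$ be standard Borel spaces, and let $(\rv{x},\rv{y},\rv{z})$ have
distribution $\mu_{XYZ}\in\Delta(X\times Y\times Z)$. Write $\mu_{XY}$ for the
marginal on $X\times Y$, and $\kappa_{Z|X}$ and $\kappa_{Z|XY}$ for the
conditional distributions of $\rv{z}$. The assumption on the alphabets serves
only to ensure that these kernels exist. Regarding $\kappa_{Z|X}$ as a kernel
from $X\times Y$ to $Z$, we have
\[
  \MI=D(\mu_{XYZ}\|\mu_{XY}\kappa_{Z|X})\in[0,\infty].
\]
Below, $\W$ and $\W_{0}$ denote $\mu_{XYZ}$-typicality criteria, and
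\[
  p_{\W}(x^{n},y^{n}):=\kappa_{Z|X}^{n}
  \left(\T{\W}(\mu_{XYZ}|x^{n},y^{n})\Big|x^{n}\right).
\]

\begin{thrm}[Joint typicality lemma]\label{thrm:jtl}\
\begin{enumerate}
\item For each real $a<\MI$ there is $\W_{0}$ such that
$p_{\W}(x^{n},y^{n})\leq2^{-na}$ for all $\W\leq\W_{0}$, all $n$, and all
$(x^{n},y^{n})$.
\item For each real $b>\MI$ and each $\W$ there is a $\mu_{XY}$-typicality
criterion $\V$ such that $p_{\W}\geq2^{-nb}$ on $\T{\V}(\mu_{XY})$ for all
sufficiently large $n$.
\end{enumerate}
\end{thrm}

\begin{IEEEproof}
This is Theorem~\ref{thrm:cdl} for
$(\mu,\kappa,\lambda)=(\mu_{XY},\kappa_{Z|XY},\kappa_{Z|X})$.
\end{IEEEproof}

For the next two theorems, let $(\rv{x}^{n},\rv{y}^{n})$ have an arbitrary
distribution on $X^{n}\times Y^{n}$, and let $J_{n}$ be a finite set. For each
$m\in J_{n}$, let $\rv{z}^{n}(m)$ have conditional distribution
$\kappa_{Z|X}^{n}(\cdot|\rv{x}^{n})$ given $(\rv{x}^{n},\rv{y}^{n})$. Let
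$\rv{N}_{\W}$ count the indices $m$ with
$(\rv{x}^{n},\rv{y}^{n},\rv{z}^{n}(m))\in\T{\W}(\mu_{XYZ})$.

\begin{thrm}[Packing lemma]\ \\
If $0\leq R<\MI$, there are $\W_{0}$ and $c>0$, depending only on $R$ and
$\mu_{XYZ}$, such that
\[
  \Pr(\rv{N}_{\W}>0)\leq2^{-cn}
\]
for all $\W\leq\W_{0}$ and all $n$, whenever $|J_{n}|\leq2^{nR}$.
\end{thrm}

\begin{IEEEproof}
Choose $R<a<\MI$ and take $\W_{0}$ from part 1 of Theorem~\ref{thrm:jtl}. The
union bound gives
$\Pr(\rv{N}_{\W}>0)\leq|J_{n}|\,\E\,p_{\W}(\rv{x}^{n},\rv{y}^{n})\leq2^{-n(a-R)}$.
\end{IEEEproof}

\begin{thrm}[Covering lemma]\ \\
If $\MI<R<\infty$, there is $c>0$ with the following property. For each $\W$
there are a $\mu_{XY}$-typicality criterion $\V$ and an integer $n_{0}$ such that
\[
  \Pr\left((\rv{x}^{n},\rv{y}^{n})\in\T{\V}(\mu_{XY})\text{ and }
  \rv{N}_{\W}=0\right)\leq2^{-cn}
\]
whenever $n\geq n_{0}$, $|J_{n}|\geq2^{nR}$, and the $\rv{z}^{n}(m)$ are pairwise
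conditionally independent given $(\rv{x}^{n},\rv{y}^{n})$.
\end{thrm}

\begin{IEEEproof}
Choose $\MI<b<R$, put $c:=R-b$, and take $\V$ and $n_{0}$ from part 2 of
Theorem~\ref{thrm:jtl}. Write $\rv{p}:=p_{\W}(\rv{x}^{n},\rv{y}^{n})$. Given
$(\rv{x}^{n},\rv{y}^{n})$, the count $\rv{N}_{\W}$ has mean $|J_{n}|\rv{p}$ and
variance $|J_{n}|\rv{p}(1-\rv{p})$. On the event that $(\rv{x}^{n},\rv{y}^{n})$
is typical, Chebyshev's inequality gives, almost surely,
\[
  \Pr(\rv{N}_{\W}=0|\rv{x}^{n},\rv{y}^{n})\leq\frac{1}{|J_{n}|\rv{p}}\leq2^{-cn}.
\]
Integrating over that event proves the claim.
\end{IEEEproof}

\section{Some Remarks on the Proofs}
The Laplace transform of a nonnegative sum is ordinarily used to bound its lower
tail, so it may seem surprising that Lemma~\ref{lemm:laplace} controls the upper
tail as well. The reason is that the expected excess of $\rv{s}$ over its mean
equals its expected shortfall. The linear term of $\psi$ builds this identity
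into the estimate.

In the proof of~\cite[Theorem III.8]{Jeon}, Chebyshev's inequality could take
the place of Hoeffding's. One would still have a bounded part and a remainder,
with a separate estimate for each. Alternatively, after constructing suitable
test functions, one could invoke a weak law under uniform integrability, in the
manner of~\cite{Chandra,Gut}. The usual proof of such a law consists of the same
truncation. The proof of Theorem~\ref{thrm:ctl} uses, beyond basic integration
theory, only $u\leq e^{u-1}$, the convexity of $\psi$, and Markov's inequality.

The conditional divergence lemma of~\cite{Jeon} relies on a monotone class
argument~\cite[Lemma A.1]{Jeon}. That argument identifies $\rho(x,\cdot)$ as a
density of the given measure $\kappa(\cdot|x)$ for almost every $x$, and it
requires the $\sigma$-algebra of $Y$ to be countably generated. In
Theorem~\ref{thrm:cdl} the identification holds by the choice of $\kappa$, so
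neither the argument nor the assumption is needed.

For bounded and for log-exponential test functions, \cite{Jeon} also proves an
exponential rate in the conditional typicality lemma, and uses it to obtain
Markov lemmas. Those are separate statements, which are neither used nor reproved
here; the same goes for the mutual packing and covering lemmas. No exponential
rate is possible under the hypotheses of Theorem~\ref{thrm:ctl}. Indeed, let $X$
be a single point, and let $g\geq1$ satisfy $\Pr(g>t)=t^{-2}$ for $t\geq1$, so
that its mean is $2$. The first sample alone pushes the average above
$2+\epsilon$ with probability $(2+\epsilon)^{-2}n^{-2}$.

\section{Conclusion}
For arbitrary measurable alphabets and finitely many integrable test functions,
the conditional typicality lemma follows from one product estimate and Markov's
inequality. The criterion on the input consists of the conditional means of the
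positive and negative parts of the given test functions, together with one
further function, and it serves for every target error probability. A change of
measure then gives the conditional divergence lemma, and with it the joint
typicality, packing and covering lemmas on standard Borel spaces.

\end{document}
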